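# Concentrated fire is within 8/7 of optimal against every multi-affine Lanchester network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study aimed-fire Lanchester combat between two networks of combat units and supply agents. The firepower of each side is pooled and can be directed at any enemy entity. It is an arbitrary nondecreasing function that is affine in the surviving fraction of each entity. Such a battle obeys a square law: each network has a strength, defined as the least cost of destroying it, and the stronger side can force a win. Our main theorem is that destroying the entities one at a time, in the best order, costs at most $8/7$ of this optimum, whatever the size and structure of the network. The constant cannot be lowered below $9/8$. A homogeneous force that never divides its fire therefore needs less than 7% more troops than one that divides it optimally. If the firepower is supermodular, concentration is exactly optimal. Numerical examples illustrate the results.

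## 1. Introduction

In 1916, Lanchester [1] derived the square law for aimed fire and used it to argue for concentration of force. Taylor [2] later treated the choice of targets as a problem of optimal control. Roberts and Conolly [3] and MacKay [4] extended the square law to mixed forces, and MacKay proved, for separable kill rates, that enemy unit types should be destroyed in succession. Lin and MacKay [5] found the optimal policy for one force against many. In these models the firepower of a side is a sum of independent contributions.

The premise of Network Centric Warfare (NCW) is that the contributions are not independent [6]. In 2017, Kim and colleagues [7] let the effectiveness of a Red force depend linearly on a supply unit that can itself be attacked. Nguyen, Vu, Ta, Bui and Hy [8] allowed several supply agents. They proposed that Blue concentrate, stage by stage, on the entity with the largest "threatening rate". Later papers treat several force–supplier pairs [9] and an additional independent force [10]. In [8–10] Blue is homogeneous, the Red network is a star or a disjoint union of stars, and the proofs compare allocations that are constant within a stage. Other work concerns network structure for manoeuvre [11] and initial deployment over separate battlefields [12].

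The question behind [7–10] is whether one should concentrate fire against a network. Their models leave out the case in which this is most doubtful, namely *redundancy*. If either of two depots can supply a unit, destroying the first depot achieves nothing by itself. Dividing fire can then be strictly better than every order of attack, and one might expect the advantage to grow with the network.

In this work we show that the advantage is bounded by a small universal constant. We keep the deterministic aimed-fire dynamics of [8] and its linear dependence on each entity, but allow any pattern of dependence on both sides. We prove the following.

- The battle has a conserved quantity under optimal play, and neither side needs to know the other's allocation (Theorem 1).
- The best order of attack costs at most $8/7$ of the optimum, and for some networks it costs $9/8$ of the optimum (Theorem 2).
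- Without redundancy, the best order is exactly optimal. Every network with redundancy loses this property for suitable vulnerabilities and added independent firepower (Theorem 3).

Theorem 2 is the main result. We know of no earlier bound of this kind. We do not determine the exact constant between $9/8$ and $8/7$.

Several tools are borrowed. Cumulative fire is used as the independent variable, as in [8], and Theorem 1 extends the conserved-quantity approach of [3, 4]. Our firepower functions are multilinear extensions in the sense of Owen [13]. The random order in Theorem 2 is the independent $\alpha$-point rounding of scheduling theory [14]. The new step is to bound its loss using the optimality of the allocation being rounded. For comparison, in min-sum set cover with additive partial coverage, dividing effort can gain a factor of 4 [15]. Proposition 4, on the rule of [8], adapts results of Feige, Lovász and Tetali [16]; see also [17].

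Section 2 presents the model and the proofs, Section 3 gives numerical examples, and Section 4 concludes.

## 2. Main Results

### 2.1 The Model

The Red party consists of $n$ entities, which may be combat units, supply agents or relays. We use the following notation.

- $x_j\in[0,1]$: the surviving fraction of Red entity $j$.
- $\tau_j>0$: the amount of fire needed to destroy entity $j$ when it is intact.
- $F(x)$: the firepower of Red.
- $y_k,\ \sigma_k,\ G(y)$: the corresponding quantities for Blue.
- $p(t),\ q(t)$: the fire allocations of Blue and Red.

The allocations are measurable. Each is a probability vector supported on the surviving enemy entities, and is zero once none survives. The battle is governed by

$$
\frac{dx_j}{dt}=-\frac{p_j\,G(y)}{\tau_j},\qquad \frac{dy_k}{dt}=-\frac{q_k\,F(x)}{\sigma_k}. \tag{1}
$$

Blue *wins* if $F(x(t))=0<G(y(t))$ at some finite time.

We call $(F,\tau)$ a **network** if $F(0)=0$ and $F$ is nondecreasing and affine in each variable separately on $[0,1]^n$. Both parties are assumed to be networks. This places no restriction on structure. Assign a firepower to every set of working entities, subject only to monotonicity and to the empty set having firepower zero. Let $F(x)$ be the expected firepower when the entities work independently with probabilities $x_j$. Then $F$ defines a network, and every network arises in this way.

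A *homogeneous* Blue force has one entity, with $G=B=B_0y$ and $\sigma=B_0$, so that $dB/dt=-F$. The model of [8] has homogeneous Blue and

$$
F=R_0x_0\sum_{i}\big[\alpha_d^i+(\alpha_c^i-\alpha_d^i)x_i\big],\qquad \tau_0=\frac{R_0}{r_R},\quad \tau_i=\frac{A_0^i}{r_i}.
$$

Fix an initial Red state $x$. Let $e_j$ be the fire received by entity $j$, and put

$$
\varphi(e)=F(x_1-e_1/\tau_1,\dots,x_n-e_n/\tau_n),\qquad T=\sum_j\tau_jx_j .
$$

The *cost* of a Lipschitz path $e(\cdot)$ with nondecreasing coordinates is $\sum_j\int\varphi(e)\,de_j$. It does not depend on the parametrization.

A **plan** is such a path from $0$ to $(\tau_jx_j)_j$, parametrized by the total fire $s=\sum_je_j(s)\in[0,T]$. Its cost is

$$
C(e)=\int_0^T\varphi(e(s))\,ds .
$$

Blue *follows* the plan by using $p(t)=e'(s)$ at $s=\int_0^tG$. A **priority list** is a plan that destroys the entities one after another. Define

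$$
S(x)=\min_{\text{plans}}C(e),\qquad W(x)=\min_{\text{priority lists}}C(e).
$$

Plans have 1-Lipschitz coordinates, so the first minimum exists by the Arzelà–Ascoli theorem. We call $S$ the **strength**, and write $S_R$ and $S_B$ for the two parties. A homogeneous force has strength $B^2/2$.

After rescaling and deleting destroyed entities, any state of a network is the intact state of another network. In Sections 2.3 and 2.4 we therefore take $x=(1,\dots,1)$ and omit it from the notation.

Along a plan, the **threatening rate** of entity $j$ is

$$
b_j(s)=-\partial_j\varphi(e(s))\ge 0 .
$$

For the model of [8], the numbers $b_j(0)$ are the threatening rates defined there.

### 2.2 The square law for two networks

**Theorem 1.** *Let $\Gamma(t)=S_B(y(t))-S_R(x(t))$ along a solution of (1).*

1. *If Blue follows a plan of least cost, then $\Gamma$ is nondecreasing, whatever Red does. If Red follows a plan of least cost, then $\Gamma$ is nonincreasing, whatever Blue does. These two plans therefore form a saddle point for the payoff $\Gamma(t)$, for all $t$ simultaneously.*
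2. *Blue can force a win if and only if $\Gamma(0)>0$. More generally, a plan $e$ wins against every Red allocation if $C(e)<S_B(y(0))$.*
3. *A homogeneous Blue force following $e$ wins if and only if $B_0^2>2C(e)$. It then ends with $\sqrt{B_0^2-2C(e)}$ troops.*

*Proof.* By (1), the path followed by Red's state during $[t_1,t_2]$ has cost $\int_{t_1}^{t_2}FG\,dt$. The path followed by Blue's state has the same cost. Continuing each path with a plan of least cost gives

$$
S_R(x(t_1))-S_R(x(t_2))\le\int_{t_1}^{t_2}FG\,dt,\qquad
S_B(y(t_1))-S_B(y(t_2))\le\int_{t_1}^{t_2}FG\,dt. \tag{2}
$$

Every tail of a plan of least cost is itself of least cost. Hence the first inequality is an equality when Blue follows such a plan, and the second is an equality when Red does. This proves part 1.

If Blue follows $e$, then $\int_0^tFG\le C(e)$. By (2) and the monotonicity of $G$,

$$
G(y(t))\sum_k\sigma_k\ \ge\ S_B(y(t))\ \ge\ S_B(y(0))-C(e).
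$$

When the right side is positive, Blue's firepower is bounded away from zero. Blue then completes the plan in finite time and wins.

Conversely, suppose that $\Gamma(0)\le0$ and Red follows a plan of least cost. If $F(x(t))=0$, then $S_R(x(t))=0$, and so $S_B(y(t))=0$ by part 1. A state with positive firepower has positive strength, so $G(y(t))=0$. This proves part 2.

For homogeneous Blue, $d(B^2/2)/dt=-FG$. Together with part 2, this gives part 3. ∎

The battle thus reduces to one minimization problem for each network. We now compare that minimum with the best priority list.

### 2.3 The price of concentrating fire

**Theorem 2.** *Every network satisfies*

$$
S\le W\le\tfrac87\,S .
$$

*There is a network with two entities for which $W=\frac98S$.*

*Proof.* The inequality $S\le W$ is immediate.

For the example, take $F=x_1+x_2-x_1x_2$ and $\tau_1=\tau_2=1$, so that $\varphi=1-e_1e_2$. Both priority lists cost $3/2$. Since $e_1e_2\le s^2/4$, dividing fire equally is optimal, and it costs $\int_0^2(1-s^2/4)\,ds=4/3$.

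The upper bound takes four steps. We write $u_j=e_j'$ and $de_j=u_j\,ds$.

**Step 1. A random priority list.** Let $e$ be any plan. Draw independent numbers $\theta_j\in[0,T]$, where $\theta_j$ has density $u_j/\tau_j$. Destroy the entities in increasing order of $\theta_j$. Ties have probability zero.

Since $\varphi$ is affine in its $j$th variable, the stage in which $j$ is destroyed costs $\tau_j\varphi(v)$, where

$$
v_j=\tau_j/2,\qquad v_k=\tau_k\mathbf 1\{\theta_k<\theta_j\}\quad(k\ne j).
$$

Given $\theta_j=s$, the variables $v_k$, $k\neq j$, are independent with means $e_k(s)$. Because $\varphi$ is affine in each variable, the conditional mean of $\varphi(v)$ is

$$
\varphi(e(s))+\big(e_j(s)-\tau_j/2\big)b_j(s).
$$

Integrate against $de_j$ and sum over $j$. The expected cost of the list is $C(e)+\sum_jL_j$, so

$$
W\le C(e)+\sum_jL_j,\qquad L_j=\int_0^T\big(e_j-\tau_j/2\big)\,b_j\,de_j. \tag{3}
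$$

Moreover, $\varphi(e(T))=0$ and $\frac{d}{ds}\varphi(e(s))=-\sum_ju_jb_j$. Integration by parts gives

$$
C(e)=\sum_j\int_0^Ts\,b_j(s)\,de_j(s). \tag{4}
$$

From now on, $e$ is a plan of least cost. By (3) and (4), it suffices to prove for each $j$ that

$$
7L_j\le\int_0^Ts\,b_j\,de_j. \tag{5}
$$

**Step 2. Optimality limits the growth of a threatening rate.** Fix $j$ and define

$$
H(s)=\varphi(e(s))+\int_0^sb_j(w)\,dw,\qquad \gamma(s)=H(s)-\min_{[0,T]}H\ge0 .
$$

We first show that $\gamma=0$ almost everywhere with respect to $de_j$.

Let $\tilde e$ be any nondecreasing Lipschitz function with $\tilde e(0)=0$ and $\tilde e(T)=\tau_j$, and put $g=\tilde e-e_j$. For $0\le\eta\le1$, replace $e_j$ by $e_j+\eta g$. The new path has nondecreasing coordinates and the same endpoints. Its cost is

$$
\int_0^T\big(\varphi(e)-\eta\,g\,b_j\big)(1+\eta g')\,ds .
$$

By optimality, the derivative at $\eta=0$ is nonnegative. Since $g(0)=g(T)=0$, this gives

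$$
0\le\int_0^T\big(\varphi(e)g'-gb_j\big)ds=\int_0^THg'\,ds=\int_0^T\gamma\,d\tilde e-\int_0^T\gamma\,de_j .
$$

Concentrating $d\tilde e$ near a zero of the continuous function $\gamma$ shows that $\int\gamma\,de_j=0$, as claimed.

Next consider $a(s)=\varphi(e(s))+e_j(s)b_j(s)$. This is the value of $\varphi$ at $e(s)$ with the $j$th coordinate reset to zero, so $a$ is nonincreasing. The Lipschitz function

$$
h(s)=e_j(s)b_j(s)+\gamma(s)=a(s)+\int_0^sb_j(w)\,dw-\min H
$$

therefore satisfies

$$
h'\le b_j\le h/e_j
$$

almost everywhere on $\{e_j>0\}$.

Let $r<s$, with $e_j(r)>0$ and $\gamma(r)=\gamma(s)=0$. Gronwall's inequality gives

$$
e_j(s)b_j(s)\le e_j(r)b_j(r)\exp\int_r^s\frac{dw}{e_j(w)} .
$$

Since $\ln\big(e_j(s)/e_j(r)\big)=\int_r^su_j/e_j$, this says that

$$
b_j(r)\ge b_j(s)\exp\big(-\Lambda(r,s)\big),\qquad \Lambda(r,s)=\int_r^s\frac{1-u_j(w)}{e_j(w)}\,dw. \tag{6}
$$

Thus (6) holds for almost all pairs $r<s$ with respect to $de_j\otimes de_j$. This remains true when the plan interrupts its fire on $j$. By Tonelli's theorem,

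$$
\int_0^s\Lambda(r,s)\,de_j(r)=\int_{\{w\le s:\ e_j(w)>0\}}(1-u_j(w))\,dw\le s-e_j(s). \tag{7}
$$

In words, a target can become much more threatening during the attack on it only if much fire is spent elsewhere.

**Step 3. An auxiliary function.** Put $\kappa=(1+\sqrt2)^{\sqrt2}=3.477\ldots<7/2$. We construct a continuous function $\ell$ on $[0,1]$ such that, for all $z\in[0,1]$,

$$
2z+\int_0^z\big(\ell(z)-\ell(v)\big)\,dv-\int_z^1\exp\big(\ell(v)-\ell(z)\big)\,dv=7z-\kappa. \tag{8}
$$

Let $\alpha=(\sqrt2-1)/2$ and $\beta=(\sqrt2+1)/2$, and set

$$
Z(\lambda)=\frac{\kappa}{4\sqrt2}\big(\exp(\alpha\lambda)-\exp(-\beta\lambda)\big).
$$

Then $Z(0)=0$, $Z'>0$ and $Z''+Z'=Z/4$. Define

$$
\rho=4Z'-Z=-4Z''=\frac{\kappa}{\sqrt2}\big(\beta^2\exp(-\beta\lambda)-\alpha^2\exp(\alpha\lambda)\big).
$$

Since $\beta^2-\alpha^2=\sqrt2$, we have $\rho(0)=\kappa$. The function $\rho$ vanishes at the point $\lambda_1>0$ defined by $\exp(\sqrt2\lambda_1)=(\beta/\alpha)^2=(1+\sqrt2)^4$. At that point,

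$$
Z(\lambda_1)=\frac{\kappa}{4\sqrt2}\,(1+\sqrt2)^{2-\sqrt2}\,\frac{\beta^2-\alpha^2}{\beta^2}=\kappa(1+\sqrt2)^{-\sqrt2}=1 .
$$

Let $\ell:[0,1]\to[0,\lambda_1]$ be the inverse of $Z$, and write $z=Z(\lambda)$. The first integral in (8) equals $\int_0^\lambda Z$. From $\rho'=-\rho-Z'$ and $\rho(\lambda_1)=0$ we get

$$
\rho(\lambda)=\int_\lambda^{\lambda_1}\exp(\mu-\lambda)Z'(\mu)\,d\mu,
$$

which is the second integral in (8).

The left side of (8) is therefore $2Z+\int_0^\lambda Z-\rho$. It equals $-\kappa$ at $\lambda=0$, and its derivative is $3Z'+Z+\rho=7Z'$. This proves (8).

**Step 4. Proof of (5).** Put

$$
\psi(r,s)=\ell\big(e_j(s)/\tau_j\big)-\ell\big(e_j(r)/\tau_j\big).
$$

By (6) and the inequality $\exp(\xi)\ge1+\xi$,

$$
\exp(\psi(r,s))\,b_j(r)\ge b_j(s)\big(1+\psi(r,s)-\Lambda(r,s)\big).
$$

Integrate over $r\in[0,s]$ against $de_j$ and use (7). For $de_j$-almost every $s$,

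$$
s\,b_j(s)\ge b_j(s)\Big(2e_j(s)+\int_0^s\psi(r,s)\,de_j(r)\Big)-\int_0^s\exp(\psi(r,s))\,b_j(r)\,de_j(r).
$$

Now integrate against $de_j(s)$, and exchange the two variables in the last term:

$$
\int_0^Ts\,b_j\,de_j\ge\int_0^Tb_j(s)\Big[2e_j(s)+\int_0^s\psi(r,s)\,de_j(r)-\int_s^T\exp(\psi(s,r))\,de_j(r)\Big]de_j(s).
$$

After the substitution $v=e_j(r)/\tau_j$, the bracket is $\tau_j$ times the left side of (8) at $z=e_j(s)/\tau_j$. It therefore equals

$$
7e_j(s)-\kappa\tau_j\ge7\big(e_j(s)-\tau_j/2\big).
$$

Since $b_j\ge0$, inequality (5) follows. Summing over $j$ gives $W\le S+S/7$. ∎

By Theorems 1 and 2, a fixed priority list wins against every Red allocation whenever $S_B>\frac87S_R$. For homogeneous Blue, the threshold for victory is $\sqrt{2S}$ with unrestricted allocations and $\sqrt{2W}$ with priority lists. The largest possible ratio of these thresholds lies between

$$
\sqrt{9/8}=1.0606\ldots\qquad\text{and}\qquad\sqrt{8/7}=1.0690\ldots
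$$

The best list can be found with $O(n2^n)$ arithmetic operations and evaluations of $F$. Identify a set $U$ of intact entities with its indicator vector. Then $W(\emptyset)=0$ and

$$
W(U)=\min_{j\in U}\Big\{\tau_j\,\frac{F(U)+F(U\setminus\{j\})}{2}+W(U\setminus\{j\})\Big\}. \tag{9}
$$

### 2.4 Networks without redundancy

We say that $F$ has **no redundancy** if it is supermodular, that is, if $\partial_j\partial_kF\ge0$ on $[0,1]^n$ for all $j\ne k$. Destroying one entity then never makes another more threatening. Every multi-affine polynomial with nonnegative coefficients has this property. This covers the models of [7–10], as well as shared suppliers and supply chains of any depth.

**Theorem 3.** *Let $F$ be the firepower of a network.*

1. *If $F$ has no redundancy, then $W=S$ for every choice of $\tau$.*
2. *Otherwise, there are $c_1,\dots,c_n\ge0$ such that the network with firepower $F+\sum_ic_ix_i$ and all $\tau_i=1$ has $W>S$.*

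*Proof.* Without redundancy, each $b_j$ is nonincreasing along every plan. Choose $s_j$ with $e_j(s_j)=\tau_j/2$. Since $\int(e_j-\tau_j/2)\,de_j=0$,

$$
L_j=\int_0^T\big(e_j(s)-\tau_j/2\big)\big(b_j(s)-b_j(s_j)\big)\,de_j(s)\le0 .
$$

Part 1 now follows from (3).

For part 2, some $\partial_j\partial_kF$ is negative somewhere. It is affine in each of the remaining variables, so it is negative at a point where these equal $0$ on a set $P$ and $1$ on the complementary set $Q$. On that face of the cube,

$$
F=F_0+a_jx_j+a_kx_k-Ax_jx_k,\qquad A>0 .
$$

For large $M$, set $c_i=2M$ on $P$, $c_i=0$ on $Q$, $c_j=M-a_j$ and $c_k=M-a_k$.

Up to a term bounded independently of $M$, the cost of a list is $M$ times its cost for the linear firepower $2\sum_{i\in P}x_i+x_j+x_k$. Interchanging two adjacent entities whose weights in this sum increase lowers that linear cost by at least one. For large $M$, a best list therefore destroys $P$ first, then $j$ and $k$, and then $Q$.

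While $j$ and $k$ are attacked, the firepower is a constant plus $M(x_j+x_k)-Ax_jx_k$. The integral of $x_j+x_k$ does not depend on how fire is divided between them. The integral of $x_jx_k$ is $1/2$ for successive attack and $2/3$ for equal division. Equal division therefore saves $A/6$. ∎

In particular, if neither party has redundancy, the saddle point of Theorem 1 can be taken to be a pair of priority lists.

The rule of [8] selects, at the start of each stage, a surviving entity with the largest threatening rate. It need not give the best list (Experiment 1). The argument of [16], adapted to continuous fire, nevertheless gives it a guarantee.

**Proposition 4.** *If $F$ has no redundancy, the threatening-rate rule costs at most $4S$. Unless $\mathrm P=\mathrm{NP}$, for no $0<\varepsilon\le3$ is there a polynomial-time algorithm that always finds a list of cost at most $(4-\varepsilon)S$, even when $F$ is given as a sum of monomials and all $\tau_j=1$.*

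*Proof.* Let $g$ be the plan given by the rule, and put $f(s)=\varphi(g(s))$. During a stage, the rate of the target is constant and the other rates do not increase. Hence $-f'(s)$ is, almost everywhere, the largest rate among surviving entities.

Let $e$ be a plan of least cost, and put $D(v)=\min\{r:\varphi(e(r))\le v\}$. Passing from $g(s)$ to the coordinatewise maximum $g(s)\vee e(r)$ uses at most $r$ units of fire, all at rates at most $-f'(s)$. Therefore

$$
\varphi(e(r))\ge\varphi\big(g(s)\vee e(r)\big)\ge f(s)+rf'(s).
$$

Taking $r=D(f(s)/2)$ gives $f\le-2D(f/2)f'$. Consequently,

$$
C(g)=\int_0^Tf\,ds\le4\int_0^{f(0)/2}D(v)\,dv\le4\int_0^{f(0)}D(v)\,dv=4S .
$$

In min-sum set cover, one orders sets covering $m$ elements so as to minimize the sum, over the elements, of the position of the first set containing the element. Approximating this minimum within $4-\varepsilon$ is NP-hard [16].

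Take one entity for each set, with $\tau_j=1$, and let $F=\sum_i\prod_{j:\ i\in\text{set }j}x_j$. The cost of each list is its set-cover cost minus $m/2$. A list of cost at most $(4-\varepsilon)S$ would therefore be a $(4-\varepsilon)$-approximation for min-sum set cover. ∎

Against a network without redundancy, a homogeneous force using the rule thus needs at most twice the optimal number of troops.

## 3. Numerical illustrations

### 3.1 Experiment 1: a force with two supply agents

We use the data of the second experiment in [8]:

$$
F=120\,x_0(0.25+0.25x_1+0.2x_2),\qquad \tau=(240,200,50),\qquad B_0=160 .
$$

Entity $0$ is the Red force $R$, and entities $1$ and $2$ are its agents $A^1$ and $A^2$. The battle ends when $R$ is destroyed.

| Order of attack | Cost | Blue survivors |
|---|---|---|
| $R$ | 10080 | 73.8 |
| $A^2,R$ | 10800 | 63.2 |
| $A^2,A^1,R$ | 16200 | Blue loses |
| $A^1,A^2,R$ | 19500 | Blue loses |
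| $A^1,R$ | 20280 | Blue loses |

By Theorem 3, attacking $R$ at once leaves the most survivors among all time-varying allocations. The initial threatening rates are $(0.35,0.15,0.48)$, so the rule of [8] selects the second row. That choice slows Blue's losses most at the start, but it does not maximize the final number of survivors.

### 3.2 Experiment 2: a force with two interchangeable depots

Let

$$
F=100\,x_0(x_1+x_2-x_1x_2),\qquad \tau=(400,100,100),\qquad B_0=170 .
$$

| Plan | Cost | Threshold for $B_0$ | Blue survivors |
|---|---|---|---|
| One depot, then the force | 30000 | 244.9 | Blue loses |
| The force at once | 20000 | 200.0 | Blue loses |
| The depots in succession | 15000 | 173.2 | Blue loses |
| Both depots equally | 13333 | 163.3 | 47.3 |

Every priority list loses, while divided fire wins. By Theorem 2, this can happen only when $B_0$ is within 7% of the optimal threshold.

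### 3.3 Experiment 3: two identical networks

Give both parties the two-entity network from the proof of Theorem 2. Each has strength $4/3$. Suppose that Red divides its fire equally and Blue follows a priority list.

Blue is destroyed when $\int FG\,dt$ reaches $4/3$. Of this amount, $1$ is used in destroying the first Red entity. The remaining fraction $x$ of the second entity satisfies $(1-x^2)/2=1/3$. Red therefore wins with $x=1/\sqrt3$, although the two forces were equal.

## 4. Conclusion

For aimed fire with pooled, monotone, multi-affine firepower, the winner of a battle between two networks is determined by one number for each side. Concentrating fire attains that number when the enemy has no redundancy, and comes within a factor $8/7$ of it in every case.

The bound needs an assumption such as affine dependence on each entity. For $F=(\max_jx_j)^d$ with all $\tau_j=1$, every list costs at least $n-1$, while equal division costs $n/(d+1)$.

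The supremum of $W/S$ over all networks lies in $[9/8,\,8/7]$, and its exact value is left open. We conjecture that it is $9/8$, so that two interchangeable entities already give the worst case.
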